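# Positional Knapsack Problem: which analytic attention curves admit an FPTAS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Positional Knapsack Problem, the gain of an item is its value multiplied by a function $f$ of the height at which it is packed. A Fully Polynomial-Time Approximation Scheme (FPTAS) is known for linear $f$. We classify all fixed curves $f$ that are nonnegative, increasing, analytic and efficiently computable. Assuming FPT ≠ W[1], an FPTAS exists if and only if either $f'$ is log-convex, or $f'$ is log-concave and the Schwarzian derivative of $f$ is nondecreasing. The algorithms are unconditional and respect the capacity exactly. Whenever $f'$ is neither log-convex nor log-concave, the problem is strongly NP-hard.

*Keywords:* Approximation Algorithms; Knapsack; FPTAS; Complexity Dichotomy

## 1. Introduction

An advertisement receives less attention the further down a banner it appears. Pedrosa, da Silva and Schouery [1] modeled this by the Positional Knapsack Problem (PKP), in which attention decays linearly. They showed that PKP is NP-hard and has an FPTAS. Attention is also commonly modeled by power laws and logarithmic discounts, so we ask which curves allow an FPTAS.

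An *attention curve* is a function $f$ that is analytic on $[0,1]$, with $f(0)\ge0$ and $f'>0$ on $(0,1)$. We require that $f$ can be evaluated within $1/N$ in time polynomial in $N$ and the length of the argument. For a fixed curve $f$, an instance of PKP($f$) has a capacity $L$ and items $I=\{1,\dots,n\}$ with positive integer sizes $s_i$ and values $v_i$. A solution stacks items of total size at most $L$, starting from the top. If the items above $i$ have total size $h_i$, then $i$ gains $v_if(1-h_i/L)$. The goal is to maximize the total gain. Up to scaling, PKP is the case $f(t)=t$.

The closest work is by da Silva et al. [2], who allow each item its own function. They give a PTAS under monotonicity and continuity assumptions, and prove strong NP-hardness using different functions for different items. Their FPTAS covers only the linear curve. Related incremental knapsack problems have a PTAS [3] or a quasi-polynomial scheme [4].

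The scheduling counterpart minimizes $\sum w_jf(C_j)$ on one machine. It has a priority index only for linear and exponential costs [5]. It admits a PTAS [6] and is strongly NP-hard when a piecewise linear $f$ is part of the input [7]. Bansal et al. [8] study when the best order of two adjacent jobs determines their order at a distance.

The FPTAS of [1] first sorts the items by $v_i/s_i$. For other curves, no fixed order works. Take $f(t)=t^2$, $L=10$, and two items with $(s,v)=(1,2)$ and $(3,5)$. At the top of the knapsack, they gain $6.05$ with the short item first and $5.98$ with the long item first. Below an item of size $6$, these gains are $0.77$ and $0.82$.

To state the classification, let
$$\theta=f''/f',\qquad S=\theta'-\theta^2/2 .$$
The function $S$ is the *Schwarzian derivative* of $f$. A curve has *type I* if $\theta$ is nondecreasing on $(0,1)$. It has *type II* if $\theta$ is nonincreasing and $S$ is nondecreasing there.

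**Theorem 1.** *Let $f$ be a fixed attention curve.*

- *(a) If $f$ has type I or II, then PKP($f$) has an FPTAS.*
- *(b) If $\theta$ is not monotone, then PKP($f$) is strongly NP-hard, and it has no FPTAS unless P = NP.*
- *(c) In every other case, PKP($f$) has no FPTAS unless FPT = W[1].*

| Curve, with depth $x=1-t$ and $a,\alpha>0$ | Case |
|---|---|
| $(1+ax)^{-\alpha}$, $\;1/\log(2+ax)$, finite mixtures of $e^{-ax}$ | FPTAS, type I |
| $t^2$, $t^3$, …, logistic curves | FPTAS, type II |
| $t+t^3$ | strongly NP-hard |
| $1-x^2$ | no FPTAS unless FPT = W[1] |

Table 1: Examples for Theorem 1.

For type I, the exponent of the running time depends on $f$. We do not determine whether the problems in case (c) are strongly NP-hard.

Our algorithm splits a packing at its longest or shortest item, an idea from Lawler's algorithm for total tardiness [9]. The exchange arguments are in the spirit of [8], and gains are rounded as in [10]. The main step is to show that polynomially many item sets describe all the splits, although the set of packed items is unknown. Both hardness proofs place small items in gaps between large ones and expand the gain to third order.

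## 2. Preliminaries

Scale the capacity to $1$ and let $t_i=1-h_i$, so that item $i$ occupies $[t_i-s_i,t_i]$. A packing is *well ordered* if no permutation of its items has larger gain. Hidden constants depend only on $f$. Write
$$\langle x,y\rangle=f(y)-f(x),\qquad \bar\theta(x,y)=\frac{f'(y)-f'(x)}{\langle x,y\rangle}.$$
Thus $\bar\theta(x,y)$ is the mean of $\theta$ on $[x,y]$ with weight $f'$. It is also the logarithmic derivative of $\langle x,y\rangle$ under translation. This gives the following fact.

**(M)** Let $x\le x'$ and $y\le y'$. When both intervals move up by the same amount, $\langle x,y\rangle/\langle x',y'\rangle$ does not increase for type I and does not decrease for type II. An interval may be a single point $x$, with $f'(x)$ in place of $\langle x,x\rangle$.

In particular, for $p\le P$, the ratio
$$R_{p,P}(t)=\frac{\langle t-P,t\rangle}{\langle t-p,t\rangle}$$
is nonincreasing for type I and nondecreasing for type II.

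Fix one of the two types, and assume that sizes are distinct. A size $q$ is *junior* to item $i$ if $q\le s_i$ for type I, or $q\ge s_i$ for type II. Another item is junior to $i$ if its size is. For junior $q$, define the *threshold*
$$T_i(q)=\begin{cases}v_i/R_{q,s_i}(t_i+q)&\text{for type I }(\infty\text{ if }t_i+q>1),\\ v_i\,R_{s_i,q}(t_i)&\text{for type II }(0\text{ if }q>t_i).\end{cases}$$
The next lemma takes the place of sorting by efficiency.

**Lemma 2.** *For each curve of type I or II, there is a constant $K$ such that every well-ordered packing with distinct sizes satisfies the following.*

- *(i) If $x$ is junior to $i$ and lies above $i$, then $v_x\ge T_i(s_x)$.*
- *(ii) For each item $j$, all but at most $K$ items $i$ below $j$ satisfy $T_i(q)\le T_j(q)$ for every $q$ junior to both.*

The rest of this section proves the lemma.

### 2.1. Exchanges

Consider a *short* item of size $p$ and a *long* item of size $P=p+d$. Scale all values so that theirs are $1$ and $1+\Lambda$, respectively. Let the block $B$ of items between them occupy $[c,b]$. Define
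$$\mathrm{Up}(x)=\sum_{k\in B}v_k\langle t_k,t_k+x\rangle,\qquad \mathrm{Down}(x)=\sum_{k\in B}v_k\langle t_k-x,t_k\rangle,$$
$$\lambda(t)=\frac{\langle t-d,t\rangle}{\langle t,t+p\rangle},\qquad \mu(t)=\frac{\langle t,t+d\rangle}{\langle t-p,t\rangle}.$$
Note that $1+\lambda(t)=R_{p,P}(t+p)$. By (M), $\lambda$ and $\mu$ are monotone in opposite directions.

*Suppose the long item is below.* Swapping the two items cannot help, nor can moving the short item to just below $B$. Hence
$$\Lambda\langle c,b+p\rangle\le\langle c-d,c\rangle+\mathrm{Down}(d),\qquad \mathrm{Up}(p)\le\langle c+p,b+p\rangle.$$
Let $\lambda^*$ be the maximum of $\lambda$ on $[c,b]$. Then $\mathrm{Down}(d)\le\lambda^*\mathrm{Up}(p)$ and $\langle c-d,c\rangle\le\lambda^*\langle c,c+p\rangle$. Therefore
$$\Lambda\le\max_{[c,b]}\lambda.\tag{1}$$

*Suppose the long item is above.* Swapping the two items gives
$$\Lambda\langle c+d,b+P\rangle\ge\lambda(c+d)\langle c+d,c+P\rangle+\mathrm{Up}(d).\tag{2}$$
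Moving the short item to just above $B$, or to just above the long item, gives
$$\mathrm{Down}(p)\ge\langle c,b\rangle+\max\{0,\lambda(b+d)-\Lambda\}\,\langle b+d,b+P\rangle.\tag{3}$$

### 2.2. Curves of type II

Let $G(x,y)=\langle x,y\rangle/\sqrt{f'(x)f'(y)}$ for $0<x<y<1$. We need two properties of $G$.

First, *$G$ does not increase when its interval moves up.* Its logarithmic derivative under translation is $\bar\theta(x,y)-(\theta(x)+\theta(y))/2$. This is nonpositive because $\theta$ is a convex function of $f$: we have $d^2\theta/df^2=S'/f'^2\ge0$.

Second, *if $o$ is the midpoint of $[c,e]$ and $0\le s<(e-c)/2$, then*
$$G(c,o+s)\,G(o+s,e)\ge G(c,o-s)\,G(o-s,e).\tag{4}$$
To prove this, let $\ell(t)=\log(\langle c,t\rangle\langle t,e\rangle/f'(t))$. Differentiation gives
$$\ell''+\tfrac12\ell'^2=-S-\tfrac12\langle c,e\rangle^2\exp(-2\ell).$$
The function $\ell(o-s)-\ell(o+s)$ tends to $0$ at both ends of the range of $s$. At a positive maximum, the two values of $\ell'^2$ would be equal. The identity would then make its second derivative positive, which is impossible. So the function is nonpositive, and this is (4).

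For (i), the long item is above. We may assume $c\ge P$, since otherwise the threshold is $0$. We must show $\Lambda\ge\lambda(c-p)$. As $\mu$ is nonincreasing, (3) gives $\mathrm{Up}(d)\ge\mu(b)\langle c,b\rangle$. Since $\lambda(c+d)\ge\lambda(c-p)$, by (2) it suffices to prove
$$\mu(b)\langle c,b\rangle\ge\lambda(c-p)\langle c+P,b+P\rangle.\tag{5}$$
This is trivial for $b=c$. If $c<b\le c+P$, then (M) gives
$$\frac{\langle b,b+d\rangle}{\langle c+P,b+P\rangle}\ge\frac{\langle b-P,b-p\rangle}{\langle c,b\rangle}.$$
This is (5) with $\lambda(b-p)\ge\lambda(c-p)$ on the right.

Now let $b>c+P$. By continuity, we may assume $b+P<1$. We have
$$\frac{\mu(b)\langle c,b\rangle}{\lambda(c+d)\langle c+P,b+P\rangle}
=\frac{G(c,b)\,G(b,b+d)}{G(c,c+d)\,G(c+P,b+P)}\cdot\frac{G(c+d,c+P)}{G(b-p,b)}\cdot\sqrt{\frac{f'(b)f'(b+d)}{f'(b-p)f'(b+P)}}.$$
The first factor is at least $1$ by $G(c+P,b+P)\le G(c+d,b+d)$ and (4) with $e=b+d$. The second is at least $1$ by translation, and the third by log-concavity of $f'$. This proves (5), and hence (i).

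For (ii), let $P$ be the larger of the two sizes. We may assume $q\le t_i$. Then $T_k(q)=T_k(P)R_{P,q}(t_k)$ for $k=i,j$, so it suffices to show $T_i(P)\le T_j(P)$. This is (i) if $j$ is the long item, and (1) if $i$ is. Thus $K=0$ works.

### 2.3. Curves of type I

Here $\log f'$ is convex, so $f'$ lies between two positive constants on $[0,1]$. Write $M[x,y]$ for the maximum of $\theta'$ on $[x,y]$. Analyticity gives the following property.

**(A)** If a subinterval covers a constant fraction of $[x,y]$, then the mean of $\theta'$ on it is $\Omega(M[x,y])$.

Indeed, $\theta'\ge0$ is a polynomial times a positive continuous function. For polynomials of bounded degree, (A) follows by rescaling $[x,y]$ to $[0,1]$ and using compactness.

Consequently,
$$-(\log\lambda)'(x)=\bar\theta(x,x+p)-\bar\theta(x-d,x)=\Omega\big(\theta(x+\tfrac p2)-\theta(x-\tfrac d2)\big)=\Omega\big(P\,M[x-d,x+p]\big).$$
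We integrate this from $x$ to $x'$. If $x'-x\le P$, each window covers at least half of $[x-d,x'+p]$, and (A) applies. Otherwise, we bound the maximum on each window from below by $\theta'$ at the point of integration, and apply (A) to $[x,x']$. Using $\lambda/(1+\lambda)=\Theta(d/P)$ for the second estimate, we obtain
$$\log\frac{\lambda(x)}{\lambda(x')}=\Omega\big(P(x'-x)M[x-d,x'+p]\big),\qquad
\log\frac{R_{p,P}(x)}{R_{p,P}(x')}=\Omega\big(d(x'-x)M[x-P,x']\big).\tag{6}$$

Part (i) is (1), which now reads $1+\Lambda\le R_{p,P}(c+p)$.

For (ii), we may assume $t_j+q\le1$. If the lower item $i$ is long, then (1) and $R_{q,P}=R_{q,p}R_{p,P}$ give
$$T_i(q)\le1/R_{q,p}(t_i+q)\le T_j(q).$$

So let $i$ be short. Put $y=t_j=b+P$, $\lambda_0=\lambda(b+d)$ and $M=M[c-p,y]$. Then
$$\log\frac{T_j(q)}{T_i(q)}=\log\frac{1+\Lambda}{1+\lambda_0}+\log\frac{R_{p,P}(y)}{R_{p,P}(y+q)}+\log\frac{R_{q,p}(c+q)}{R_{q,p}(y+q)}.\tag{7}$$
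The last two terms are nonnegative, so assume $\Lambda<\lambda_0$. By (2), $B$ is then nonempty.

Let $\rho_k=v_kf'(t_k)/\langle t_k-s_k,t_k\rangle$, which is the efficiency $v_k/s_k$ when $f$ is linear. If $k'$ is immediately above $k$, then (M) and the exchange of $k$ with $k'$ give
$$\rho_k\le\frac{v_kf'(t_{k'})}{\langle t_{k'}-s_k,t_{k'}\rangle}\le\rho_{k'}.$$
Put $\nu_k=\langle t_k-s_k,t_k\rangle\langle t_k-p,t_k\rangle/f'(t_k)$. Then $\mathrm{Down}(p)=\sum\rho_k\nu_k$ and $\mathrm{Up}(d)=\sum\rho_k\mu(t_k)\nu_k$. Both $\rho_k$ and $\mu(t_k)$ are nondecreasing along $B$, so Chebyshev's sum inequality gives
$$\frac{\mathrm{Up}(d)}{\mathrm{Down}(p)}\ge\frac{\sum\mu(t_k)\nu_k}{\sum\nu_k}\ge\frac{\int_c^b\langle t,t+d\rangle\,dt}{\int_c^b\langle t-p,t\rangle\,dt}=:\bar\mu.\tag{8}$$
The second step holds because $\langle t,t+d\rangle/f'(t)$ is nondecreasing and $\langle t-p,t\rangle/f'(t)$ is nonincreasing.

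Let $\varphi(x)=\langle c+x,b+x\rangle$, and let $\bar\lambda$ be the mean of $\lambda(t+d)$ over $t\in[c,b]$ with weight $\langle t+d,t+P\rangle$. The derivative $(\log\varphi)''$ is a mean of $\theta'$ plus a variance of $\theta$, so it is $O(M)$ on $[-p,P]$. Hence, for a constant $C$,
$$\bar\mu=\bar\lambda\,\frac{\int_{-p}^0\varphi(P+x)\,dx}{\int_{-p}^0\varphi(x)\,dx}\ge\bar\lambda\,e^{-CMpP}\,\frac{\varphi(P)}{\varphi(0)}.$$
We have $\lambda(t+d)\ge\lambda_0$ on $[c,b]$. Applying (6) on the lower half of this interval, and then Jensen's inequality, gives $\bar\lambda\ge\lambda_0e^{\gamma MP(b-c)}$ for a constant $\gamma>0$. Substituting these bounds, (8) and (3) into (2) yields
$$(\lambda_0-\Lambda)\Big(\langle c+d,y\rangle+\bar\mu\langle b+d,y\rangle\Big)\le\lambda_0\Big(1-e^{MP(\gamma(b-c)-Cp)}\Big)\langle c+P,y\rangle.$$
The left side is positive, so $b-c=O(p)$. Its second factor is $\Omega(p+d)=\Omega(P)$, so $\lambda_0-\Lambda=O(\lambda_0Mp^2)$.

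Suppose that $p/P$ is below a sufficiently small constant. The first term of (7) is then at least $-O(Mp^2)$. By (6) and (A), the other two add up to $\Omega(Mdq+M(p-q)P)=\Omega(Mpd)$. Thus (7) is nonnegative.

An item that violates (ii) therefore has size $\Omega(s_j)$ and lies within distance $O(s_j)$ of $j$. Items do not overlap, so there are only $O(1)$ such items. This proves Lemma 2. ∎

## 3. Pseudo-polynomial time algorithm

Let $f$ have type I or II. Suppose the sizes are distinct multiples of $1/N$, and number the items so that juniors have larger indices. Assume that, at all heights on this grid, $v_x\ne T_i(s_x)$ for $x>i$, and that we know which number is larger. Section 4 arranges this. For item $i$ with top at height $t$, let
$$Z(i,t)=\{i\}\cup\{x>i: v_x<T_i(s_x)\}.$$
Each item also receives a *weight* $w_i$ and integer *scores* $g(i,t)\in[0,\Gamma]$. These will be its original size and its rounded gains.

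**Lemma 3.** *In time polynomial in $n$, $N$, $\Gamma$ and the length of the weights, we can compute a list of packings with the following property. For every well-ordered packing, some listed packing has the same total score and no larger total weight.*

*Proof.* Let $\mathcal C$ consist of $I$ and all unions of at most $K+1$ sets $Z(i,t)$. Let $\mathcal U$ consist of all sets $(C'\setminus C)\cap\{r+1,\dots,n\}$ with $C,C'\in\mathcal C$ and $0\le r\le n$. This family has polynomial size.

For $U\in\mathcal U$, grid heights $y\le y'$ and a score $z$, we compute an entry $A(U,y,y',z)$. If $y=y'$, it is $0$ for $z=0$ and $\infty$ otherwise. If $y<y'$, then
$$A(U,y,y',z)=\min\big\{w_i+A(U_1,y,t-s_i,z_1)+A(U_2,t,y',z_2)\big\}.$$
The minimum is over $i\in U$, grid heights $t\in[y+s_i,y']$, disjoint sets $U_1,U_2\in\mathcal U$ contained in $U\setminus\{i\}$, and scores with $z_1+z_2+g(i,t)=z$. Each finite entry describes a packing of $[y,y']$ by distinct items of $U$. We list the packings of the finite entries $A(I,y,1,z)$.

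It remains to show that the recurrence can generate any well-ordered packing. For a packed item $j$, let $C_j$ be the union of the sets $Z(i,t_i)$ over packed items $i$ at or below $j$. These sets are nested. By Lemma 2(i), the packed items in $C_j$ are exactly those at or below $j$.

Suppose $i$ is below $j$ and is not an exception in Lemma 2(ii). If $x\in Z(i,t_i)$ and $x>j$, then $v_x\le T_i(s_x)\le T_j(s_x)$, so $x\in Z(j,t_j)$. Hence $C_j$ agrees with a member of $\mathcal C$ on all indices greater than $j$.

Add sentinels of index $0$ below and above the packing, with sets $\emptyset$ and $I$. Consider a run of items between $a$ below and $b$ above, all with indices greater than $\max(a,b)$. The set
$$U(a,b)=\{x\in C_b\setminus C_a: x>\max(a,b)\}$$
belongs to $\mathcal U$ and contains the run. If $i$ is the smallest index in the run, then $U(a,i)$ and $U(i,b)$ are disjoint subsets of $U(a,b)\setminus\{i\}$. By induction, the recurrence generates the run from $U(a,b)$. Taking the two sentinels completes the proof. ∎

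## 4. FPTAS

We now prove Theorem 1(a). Discard items larger than $L$ and let $V$ be the largest remaining value, so that $\mathrm{OPT}\ge f(1)V$. For $0<\varepsilon<1$, put
$$E=\lceil n^2/\varepsilon\rceil,\qquad N=nE+n^2,\qquad \hat s_i=\big(n\lfloor Es_i/L\rfloor+i\big)/N.$$
The new sizes are distinct, and every feasible set has new size at most $1$. In a feasible packing, each scaled height changes by at most $2n/E\le2\varepsilon/n$. The total gain therefore changes by $O(\varepsilon V)$.

Next we remove ties. Renumber the items as in Section 3. In order of index, choose $\hat v_x$ among $nN+1$ equally spaced candidates in $[v_x,(1+\varepsilon)v_x]$. There are fewer than $nN$ thresholds with which $\hat v_x$ will be compared.

By analyticity, $\langle a,b\rangle=\Omega((b-a)^r)$ for a constant $r$. So each finite positive threshold can be computed with relative error $\varepsilon/(100nN)$ in polynomial time. Delete the candidate nearest to each computed threshold, and take any remaining candidate. All comparisons are then strict, and the computed thresholds decide them correctly.

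Let $\delta=\varepsilon V/n$. Apply Lemma 3 to the sizes $\hat s_i$ and values $\hat v_i$, with weights $w_i=s_i$ and nonnegative integer scores within $1$ of $\hat v_if(t)/\delta$. Return the listed packing of largest score among those of weight at most $L$.

This packing is feasible in the original instance. The optimal set, in its best order for the modified data, has score at least $(\mathrm{OPT}-O(\varepsilon V))/\delta$, so the returned packing does too. Its original gain is therefore at least $(1-O(\varepsilon))\mathrm{OPT}$. Both $N$ and $\Gamma$ are polynomial in $n/\varepsilon$, so rescaling $\varepsilon$ gives an FPTAS. ∎

## 5. Hardness

### 5.1. A common construction

A *frame* is a sequence $z_0<\dots<z_m$ in a fixed closed subinterval of $(0,1)$. Write
$$D_k=\langle z_{k-1},z_k\rangle,\qquad\theta_k=\theta(z_k),\qquad b_k=\bar\theta(z_{k-1},z_k),\qquad\kappa_k=b_k-\theta_k.$$
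*Separator* $k$ has size $z_k-z_{k-1}$ and base value $D_k/f'(z_k)$. The frame is *rigid* if the bottom-to-top order $1,\dots,m$ is the unique best order of the separators in $[z_0,z_m]$. Its *margin* is the advantage of this order over the next best.

We also use *small items* $j$, each described by a size parameter $p_j>0$ and a real number $e_j$. An *assignment* puts each small item in one of the gaps $0,\dots,m$, where gap $k$ has $k$ separators below it. Let $X_k$ be the set of small items below separator $k$, and write $p(X)=\sum_{j\in X}p_j$. Given real numbers $u_k$, define
$$Q=\sum_{k=1}^mD_k\Big[\kappa_k\,p(X_k)^2+u_k\,p(X_k)+\sum_{j\in X_k}(e_j+b_kp_j^2)\Big].$$

The *priority* of $j$ in gap $k$ is $\rho_{jk}=e_j/p_j+\theta_kp_j$. Let $N_k(x)$ be the sum of $p_j$ over the items in gap $k$ with priority at most $x$. Given intervals $J_k$ and *target* step functions $N_k^*$, define
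$$\Psi=\sum_{k=0}^mf'(z_k)\int_{J_k}(N_k-N_k^*)^2 .$$

We say that these data have *complexity* $M$ if all counts and magnitudes are at most $M$, the margin is at least $1/M$, and the $z_k$ and $p_j$ have a common denominator at most $M$. Real parameters must be computable to any inverse-polynomial accuracy in time polynomial in $M$. For derivatives of $f$, finite differences suffice.

**Lemma 4.** *Take data of complexity $M$ on a rigid frame, including numbers $Q^*$ and $\psi$. Call an assignment* tight *if $Q=Q^*$. Suppose that:*

- *every other assignment has $Q\ge Q^*+1/M$;*
- *in tight assignments, each $p(X_k)$ has a known value;*
- *in tight assignments, each small item lies in one of two known gaps $k$, where its priority belongs to $J_k$.*

*Then in time $M^{O(1)}$ we can build an instance of PKP($f$), with integers at most $M^{O(1)}$, whose optimum separates the following cases by a known threshold and a relative gap $M^{-O(1)}$:*

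- *some tight assignment has $\Psi\le\psi$;*
- *every tight assignment has $\Psi\ge\psi+1/M$.*

*Proof.* Let $\varepsilon=M^{-C}$ for a large constant $C$. Give small item $j$ size $\varepsilon p_j$ and value $\varepsilon p_j+\varepsilon^2e_j/2+\varepsilon^3c_j$, where $|c_j|\le M^{O(1)}$ is chosen below, independently of $\varepsilon$. Multiply the base value of separator $k$ by $1-\varepsilon u_k/2$.

Add one item that brings the total size to $1-z_0$. Give it value $\varepsilon^{-r}$, with the constant $r$ large enough to force it to the top. All items fit, so an optimal solution packs them all. The small items change the gain of any order of the separators by at most $\varepsilon M^{O(1)}$. By rigidity, the separators appear in their given order.

Let $Y_k=p(X_k)$, with $Y_0=0$. Separator $k$ has its top at $z_k+\varepsilon Y_k$. A small item in gap $k$ has its top at $t=z_k+\varepsilon(Y_k+y_j+p_j/2)$, where $\varepsilon y_j$ is the distance from its midpoint to the bottom of the gap. Up to order $\varepsilon^4$,
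$$\varepsilon p_jf(t)=\int_{t-\varepsilon p_j}^tf+\tfrac12\varepsilon^2p_j^2f'(t)-\tfrac16\varepsilon^3p_j^3f''(t).$$
These integrals add up to a constant minus the integrals of $f$ over the separators. The function
$$x\mapsto\frac{D_k}{f'(z_k)}f(z_k+x)-\int_{z_{k-1}+x}^{z_k+x}f$$
has first derivative $0$ and second derivative $-D_k\kappa_k$ at $0$. Also, $e_jf+p_j^2f'$ increases by $D_k(e_j+b_kp_j^2)$ from $z_{k-1}$ to $z_k$. Thus, with error $\varepsilon^4M^{O(1)}$, the total gain is
$$G_0-\frac{\varepsilon^2}2Q+\varepsilon^3\Big[\Phi(Y)+\sum_k\sum_{j\text{ in gap }k}\Big(c_jf(z_k)+\Phi_{jk}(Y)+\tfrac12f'(z_k)p_j\rho_{jk}y_j\Big)\Big].$$
Here $G_0$ is a known constant, and $\Phi,\Phi_{jk}$ are known polynomials in $Y=(Y_k)$.

Consider a tight assignment. In gap $k$, the sum of $p_jy_j$ over items of priority at most $x$ is at least $N_k(x)^2/2$. Equality holds for all $x$ when priorities increase upward. As in the classical area argument for weighted completion time [11], integration gives
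$$\max_{\text{orders}}\sum_jp_j\rho_{jk}y_j=\text{constant}-\tfrac12\int_{J_k}N_k^2 .$$
Moreover, $\int N_k^2$ differs from $\int(N_k-N_k^*)^2$ by a constant and one known term for each item in the gap.

Since $Y$ is fixed, each item now contributes a known amount in each of its two gaps. Choose $c_j$ to make these amounts equal. The best gain of a tight assignment becomes $G_1-\varepsilon^3\Psi/4$ for a known $G_1$, with error $\varepsilon^4M^{O(1)}$. Every other assignment gains at most $G_1-\varepsilon^2/(4M)$.

The two cases are therefore separated by $\Omega(\varepsilon^3/M)$. Round the values to multiples of $\varepsilon^5$ and clear denominators. ∎

### 5.2. Strong NP-hardness

For a frame, let $D=\sum D_k$, $b=\bar\theta(z_0,z_m)$ and $\kappa=\sum D_k\kappa_k/D$.

**Lemma 5.** *If $\theta$ is not monotone, there is a rigid frame with $m\le2$ and $\kappa>0$ in which exactly one of $\theta_0,\theta_m$ equals $b$.*

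*Proof.* At some interior point $z$ we have $\theta(z+x)=\theta(z)+\gamma x^{2d}+O(x^{2d+1})$, with $\gamma\ne0$ and $d\ge1$. As $x\to0^+$, the function $(\theta(z+xs)-\theta(z))/(\gamma x^{2d})$ tends to $s^{2d}$ uniformly on bounded sets. The weighted means, rescaled in the same way, tend to ordinary means of $s^{2d}$.

There is a unique $a>1$ for which $s^{2d}$ has mean $1$ on $[-a,1]$, and the mean crosses $1$ there. It satisfies $a(a^{2d}-1)=2d(1+a)$.

If $\gamma<0$, take $z_0=z-x$ and $z_1=z+(a+o(1))x$, chosen so that $b=\theta_0$. Then $\theta_1<b$, as required.

If $\gamma>0$, take $z_2=z+x$ and $z_0=z-(a+o(1))x$, chosen so that $b=\theta_2$. Then $\theta_0>b$. Let $z_1=z+(1-\xi)x$ for a small fixed $\xi>0$. We have $D\kappa=D_1(\theta_2-\theta_1)>0$.

To check rigidity, let $H=z_1-z_0$ and $\omega(t)=\langle t-H,t\rangle/f'(t)$. Swapping the separators loses $D_2(\omega(z_2)-\omega(z_1))$, and $(\log\omega)'=\bar\theta(t-H,t)-\theta(t)$. After rescaling, the integral of this derivative over $[z_1,z_2]$ tends to
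$$\int_0^\xi\Big(2d\tau-\frac{2d}a(\xi-\tau)\Big)d\tau+O(\xi^3)=d\Big(1-\frac1a\Big)\xi^2+O(\xi^3)>0.$$
So the frame is rigid for small $x$. ∎

*Proof of Theorem 1(b).* We reduce from 3-Partition with distinct integers, which is strongly NP-hard [12]. The input consists of distinct integers $a_1,\dots,a_{3n}\in(T/4,T/2)$ with sum $nT$. The question is whether they split into $n$ sets of sum $T$.

Let $\eta=(nT)^{-C}$ for a large constant $C$. The notation $O^*$ hides polynomials in $nT$ that do not depend on $C$. In the frame of Lemma 5, call the end gap with $\theta_k=b$ *flat*, and the other end gap *steep*. A grid search near this fixed frame finds a rational one with $|\theta_k-b|\le\eta^2$ at the flat gap. The strict inequalities keep constant margins.

For $l\le3n$ and $i\le n$, create a copy $(l,i)$ of $a_l$ with
$$p=a_l(1+i\eta),\qquad e=\kappa a_l/4-bp^2.$$
Let $F$ be the set of copies in the flat gap, let $a(F)$ be the sum of their numbers $a_l$, and put $p^*=\sum_iT(1+i\eta)$. We can choose $\sum D_ku_k$ so that assignments using only the end gaps have
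$$Q=Q^*+D\kappa\Big[(p(F)-p^*)^2\pm\tfrac14(a(F)-nT)\Big].$$
If $m=2$, add a large polynomial quantity to $D_2u_2$ and subtract it from $D_1u_1$. This gives $Q\ge Q^*+1$ whenever the middle gap is used.

If the integer $\Delta=a(F)-nT$ is nonzero, then $|p(F)-p^*|\ge\frac34|\Delta|$ and the bracket is at least $5/16$. If $\Delta=0$, the bracket is either $0$ or at least $\eta^2$. So tight assignments are those that use only the end gaps and have $a(F)=nT$ and $p(F)=p^*$.

For each end gap, let $J_k$ be the smallest interval containing the priorities of all copies in that gap. A middle gap receives target $0$.

*Steep gap.* The priorities of the copies of $a_l$ span an interval $I_l$ of length $O^*(\eta)$. Different intervals are $\Omega(1)$ apart. Choose the target so that
$$N(x)-N^*(x)=\sum_{I_l\text{ below }x}a_l+\sum_{I_l\ni x}\frac{a_l}2-p(\{j\in F:\rho_j\le x\}),$$
where $\rho_j$ is the priority in the steep gap. This target is independent of $F$, because the steep gap contains exactly the copies outside $F$.

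Suppose $F$ has one copy of each $a_l$. Up to $O^*(\eta)$, the difference above is $\pm a_l/2$ on $I_l$ and $0$ elsewhere. The contribution to $\Psi$ is then $\psi_0\pm O^*(\eta^2)$, where
$$\psi_0=f'(z_k)\sum_la_l^2|I_l|/4=O^*(\eta).$$
Otherwise, take the first interval with a wrong number of copies. It is not the last interval, since $a(F)=nT$. The stretch after it contributes $\Omega(1)$.

*Flat gap.* The priority of $(l,i)$ is within $O^*(\eta^2)$ of the mark $\kappa/(4(1+i\eta))$. Consecutive marks are $\Theta(\eta)$ apart. Let the target jump by $T(1+i\eta)$ at mark $i$. Suppose that, for every $i$, the numbers of the copies $(l,i)\in F$ sum to $T$. Then the contribution is $O^*(\eta^2)$. Otherwise, the stretch after the first wrong mark contributes $\Omega(\eta)$.

Thus a partition gives a tight assignment with $\Psi\le\psi_0+O^*(\eta^2)$. If there is no partition, every tight assignment has $\Psi\ge\psi_0+\Omega(\eta)$. Lemma 4 applies with $M$ polynomial in $nT$. Its inverse-polynomial gap also excludes an FPTAS unless P = NP. ∎

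### 5.3. The remaining curves

*Proof of Theorem 1(c).* Here $\theta$ is nonincreasing and $S'<0$ somewhere. By analyticity, there is a closed interval inside $(0,1)$, with rational endpoints, on which $\theta'<0$ and $S'<0$.

We reduce from solving $m\ge2$ linear equations in $n$ binary unknowns. The coefficients and right-hand sides $\beta_k$ are integers of absolute value at most $n$.

This problem is W[1]-hard with parameter $m$, because Multicolored Clique is W[1]-hard in the number of colors [13]. To see this, number the vertices and use one unknown per edge. Require exactly one edge for each pair of colors, and equate the numbers of the chosen endpoints of each color. Pad with unused unknowns if needed.

Below, $O_m$, $\Omega_m$ and $\Theta_m$ hide factors $m^{O(m)}$.

*The frame.* Divide the interval into $m$ equal parts of length $H$. The base values are $\omega(z_k)$, where $\omega(t)=\langle t-H,t\rangle/f'(t)$ and $(\log\omega)'=\Omega(1/m)$. The separators have equal sizes and increasing values, so the frame is rigid with margin $m^{-O(1)}$.

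Since $d^2\theta/df^2=S'/f'^2<0$, we have $g_k:=b_k-(\theta_{k-1}+\theta_k)/2=\Omega(m^{-2})$. Put $\sigma_k=\theta_{k-1}+g_k$. Then
$$\sigma_k>\theta_{k-1}>\theta_k,\qquad 0<\sigma_k-b_k=\kappa_k-g_k.\tag{9}$$

Let $R=Cm^2$ for a large integer constant $C$. Starting from $q_1=r_1=0$ and $A_1=1$, define
$$q_{k+1}=q_k+R^k,\qquad r_{k+1}=r_k-\theta_kR^k,\qquad(\sigma_{k+1}-\theta_k)A_{k+1}=(\sigma_k-\theta_k)A_k.$$
We claim that
$$(r_i-r_k)+\sigma_k(q_i-q_k)\ \text{ is at least }1\text{ if }i>k,\text{ and at most }-1\text{ if }i<k.\tag{10}$$
For $i>k$, this is $\sum_{j=k}^{i-1}R^j(\sigma_k-\theta_j)$, whose terms are at least $1$. For $i<k$, it is $-\sum_{j=i}^{k-1}R^j(\sigma_k-\theta_j)$, and the last term $R^{k-1}g_k$ dominates the sum.

*The items.* Let $W=m^{C'm}n^4$ for a large integer constant $C'$, and let $\zeta=W^{-5}$. Choose an integer $\hat A_k$ within $1$ of $WA_k$. For $1\le l\le4n$, let $a_{kl}$ be the coefficient of unknown $l/4$ in equation $k$ if $4\mid l$, and $0$ otherwise. *Family* $k$ consists of the items $(k,l)$ with
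$$p=1+\zeta(W^2q_k+\hat A_kl+a_{kl}),\qquad e=E_k(p),$$
where
$$E_k(1+x)=\zeta W^2(r_k+\sigma_kq_k)-\sigma_kx-b_kx^2.$$

*Tight assignments.* Put $n_k=4n(k-1)+2n$. Let $Y_k^*$ be the sum of $p$ over the families before $k$, plus
$$2n+\zeta\big(2nW^2q_k+\hat A_kn(4n+1)+\beta_k\big).$$
The function $E_k(p)+b_kp^2$ is affine, with constant term $\pi_k=\sigma_k-b_k+O_m(\zeta W^2)$. So we can choose $u_k$ to make the $k$-th bracket of $Q$ equal, up to a constant, to
$$\kappa_k(p(X_k)-Y_k^*)^2+\pi_k(|X_k|-n_k)+\sum_{j\in X_k}\big(e_j-E_k(p_j)\big).$$
All size parameters are $1+O_m(W^{-3})$. By (9), the first two terms therefore add up to $\Omega(m^{-2})$ whenever $|X_k|\ne n_k$.

For an item of family $i$, the summand $e_j-E_k(p_j)$ is $0$ if $i=k$. Otherwise, it is $\zeta W^2$ times the quantity in (10), up to $O_m(\zeta Wn)$. The last sum is thus smallest exactly when $X_k$ contains all earlier families and no item of a later family.

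Let $Q^*$ be the value of $Q$ obtained by taking these minima and setting the first two terms to zero. Every assignment then has $Q=Q^*$ or $Q\ge Q^*+\Omega_m(\zeta^2)$.

In a tight assignment, family $k$ uses only gaps $k-1$ and $k$. Let $x_{kl}=1$ if $(k,l)$ is in gap $k-1$, and $0$ otherwise. Since $\hat A_k>n^2+n$, the conditions $|X_k|=n_k$ and $p(X_k)=Y_k^*$ are equivalent to
$$\sum_lx_{kl}=2n,\qquad\sum_ll\,x_{kl}=n(4n+1),\qquad\sum_la_{kl}x_{kl}=\beta_k.\tag{11}$$
So each family solves its own equation. We use $\Psi$ to make the families agree.

*The targets.* In gap $k$, item $(i,l)$ has priority
$$\theta_k+\zeta W^2(r_i+\theta_kq_i)-\zeta W(\sigma_i-\theta_k)A_i\,l+O_m(\zeta n).$$
The main terms are the same for $i=k$ and $i=k+1$. Hence each gap has $4n$ equally spaced marks, one for each $l$, with spacing $w_k=\Theta_m(\zeta W)$.

Let $J_k$ span the marks and priorities of the families allowed in gap $k$. Let the target jump at each mark by $1$ in an inner gap, and by $1/2$ in gaps $0$ and $m$. For a tight assignment, let $\Delta_{kr}$ be the number of items at the $r$ lowest marks of gap $k$, minus the target after those marks. Then
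$$\Psi=\sum_{k=0}^mf'(z_k)\,w_k\sum_{r=1}^{4n-1}\Delta_{kr}^2\pm O_m(\zeta n^4).$$
In the end gaps, $\Delta_{kr}^2\ge1/4$ for odd $r$. The main term is therefore at least
$$\psi_0=\tfrac n2\big(f'(z_0)w_0+f'(z_m)w_m\big).$$

If $y$ solves the system, set
$$(x_{k,4i-3},\,x_{k,4i-2},\,x_{k,4i-1},\,x_{k,4i})=(y_i,\,1-y_i,\,1-y_i,\,y_i)$$
for all $k$ and $i$. This satisfies (11), and its main term is exactly $\psi_0$.

Conversely, suppose a tight assignment has $\Delta_{kr}=0$ in all inner gaps. These gaps hold $4n$ items each, so every mark holds exactly one item. This means $x_{kl}=x_{k+1,l}$ for all $k<m$ and all $l$, and (11) gives a solution of the system. If there is no solution, every tight assignment therefore has $\Psi\ge\psi_0+\Omega_m(\zeta W)$.

Lemma 4 applies with $M=m^{O(m)}n^{O(1)}$. An FPTAS would decide the system in time $m^{O(m)}n^{O(1)}$, which implies FPT = W[1]. ∎
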